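# Optimal Network Instruments and the Square-Root Degree Barrier in the Linear-in-Means Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Friends-of-friends instruments are valid however the unobservables are correlated, but they can be weak. We determine when this weakness belongs to the instrument and when it belongs to the network. With an independently assigned covariate and unrestricted error dependence, we obtain the minimax risk for the endogenous peer effect on every network, including its exact asymptotic constant. For symmetric interaction matrices, two-stage least squares attains this constant with one parameter-free instrument: the projection of the covariate on the middle half of the network's spectrum. No network whose degrees are at least of order $\sqrt n$ permits uniformly consistent estimation. On graphs with independent links and expected degrees of order $d\ge1$, the optimal error is of exact order $d/\sqrt n$, whatever the community structure. Friends-of-friends instruments can fail much earlier, once $d\gg n^{1/4}$, even though their first-stage $F$-statistic diverges. We also give finite-sample confidence sets that shrink at the optimal rate, and extend the $\sqrt n$ barrier to binary choice.

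## 1 Introduction

Whether people respond to their peers' behavior, or only to their peers' characteristics, determines whether a policy has a social multiplier. Applied work usually separates the two channels with the linear-in-means model
$$
Y=\alpha\iota+\beta GY+\gamma X+\delta GX+\varepsilon, \tag{1}
$$
where $G$ records the interactions among $n$ agents. Peer outcomes $GY$ are endogenous (Manski, 1993). Following Bramoullé, Djebbari and Fortin (2009), they are commonly instrumented by the characteristics of peers of peers, $G^2X$.

Canen and Chadha (2026) argue that this instrument is unreliable in very sparse and in dense networks, and bound its first-stage coefficient on Erdős–Rényi graphs. Their analysis raises a more basic question: how much can be learned about $\beta$ from a given network by any method, and which instrument extracts that information? This paper answers the question without restricting the dependence among the errors.

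First, we show that a single number $s^2$, computed from $G$ alone, acts as the sample size. On every network the minimax mean squared error is of order $1/(1+s^2)$, and we find the exact constant as $s\to\infty$ (Theorem 1). The lower bound covers all estimators.

Second, we find the optimal instrument in closed form when $G$ is symmetric (Theorem 2). It is the same for all parameter values and has no tuning parameter.

Third, we evaluate $s^2$ from the topology of the network (Theorem 3 and Table 1). Density is a barrier that no estimator can cross. Sparsity is much less harmful.

**Table 1: Effective sample size of row-normalized networks**

| Network | Order of $s^2$ |
|---|---|
| Any network with all degrees at least $d$ | at most $n/d^2$ |
| Independent links, expected degrees of order $d\ge 1$ | $n/d^2$ |
| Independent links, expected degrees of order $d$, $1/n\ll d\le1$ | $nd$ |
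| Any undirected network with bounded degrees | number of agents outside the largest collection of equal-sized complete components |

Finally, we show that the choice of instrument can decide consistency. In a two-community network with $n^{1/4}\ll d\ll n^{1/2}$, the peers-of-peers estimator converges to $2$ whatever the true $\beta$, while the optimal instrument gives a consistent estimator (Proposition 1).

Section 2 reviews the literature. Section 3 contains the main results, Section 4 treats discrete choice, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Literature

Powers of $G$ were proposed as instruments by Kelejian and Prucha (1998) and Bramoullé et al. (2009). Lee (2003) derived the best instrument under independent homoskedastic errors, which depends on the unknown parameters. Lee (2004, 2007) showed that convergence slows when groups are large.

Three recent papers study the role of density. Hayes and Levin (2024) establish asymptotic collinearity and, under independent errors, lower bounds of order $\sqrt{d/n}$. Wang and Jadbabaie (2025) show that two-stage least squares (TSLS) with $G^2X$ is consistent for $d=o(\sqrt n)$, under homoskedastic errors and regularity conditions on the graph. Canen and Chadha (2026) study the same instrument on Erdős–Rényi graphs and conjecture that its difficulties extend to discrete choice. We show that, once errors may be correlated, $\sqrt n$ is a barrier for all estimators, and that reaching it can require a different instrument.

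The closest work in method is Borusyak, Hull and Munro (2026). They choose designs and recentered instruments for a spillover regression to minimize a worst-case approximate variance, under Schatten-norm bounds on the errors. Our error class for symmetric networks corresponds to their trace-norm class, and the idea of optimizing an instrument against such a class is theirs. Our target is the simultaneous effect $\beta$, which enters the reduced form nonlinearly and must be separated from $\delta$. Kandiros, Harshaw and Sävje (2026) develop minimax theory for exposure contrasts. Li and Wager (2022) remove leading eigenvectors to estimate an indirect effect.

Several tools are borrowed. The factorization in Lemma 1 is known from differential privacy (see Edmonds, Nikolov and Ullman, 2020). Theorem 2 uses Markov's classical observation that a best $L^1$ approximation has a canonical sign pattern (see Pinkus, 1989). Randomization inference with instruments follows Imbens and Rosenbaum (2005) and Borusyak and Hull (2023).

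## 3 Optimal Instruments in the Linear-in-Means Model

### 3.1 Model

We condition on $G$, which has zero diagonal, and allow either standard specification.

- **(R) Row-normalized.** $G$ is nonnegative with row sums at most one. It may be directed or weighted. The row normalization of a binary adjacency matrix $A$ gives isolated agents a zero row.
- **(S) Scaled.** $G$ is symmetric with $\|G\|_2\le1$. The main example is $G=A/w$ with $w\ge\lambda_{\max}(A)$.

Write $u=\alpha\iota+\varepsilon$, $\theta=(\beta,\gamma,\delta)$ and $\kappa=\beta\gamma+\delta$.

**Assumption 3.1.**

1. The $X_i$ are i.i.d. scalars with mean zero, variance one and finite fourth moment $\mu_4$.
2. $u$ is independent of $X$. Under (R), $\max_iEu_i^2\le\sigma^2$. Under (S), $n^{-1}\sum_iEu_i^2\le\sigma^2$.
3. $\theta\in\Theta=\{|\beta|\le r,\ |\gamma|,|\delta|\le K,\ |\kappa|\ge\kappa_0\}$, where $0<r<1$ and $0<\kappa_0<K$.

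The leading case is a standardized randomized treatment. The law of $u$ is otherwise unknown and may depend on $G$, so it can include community shocks and omitted characteristics of peers. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(r,K,\kappa_0,\sigma,\mu_4)$.

With $S_\beta=I-\beta G$ and $F_\beta=G^2S_\beta^{-1}$, the reduced form gives
$$
GY=\gamma GX+\kappa F_\beta X+GS_\beta^{-1}u. \tag{2}
$$

### 3.2 Identification

Bramoullé et al. (2009) show that $\beta$ is identified when $I$, $G$ and $G^2$ are linearly independent. Estimation depends on how far $G^2$ is from the span of $I$ and $G$, in a particular norm.

Let $\|\cdot\|_*$ denote the nuclear norm, the sum of the singular values. Under (R), let $\mathcal P$ be the set of nonnegative diagonal matrices with trace one. Under (S), let $\mathcal P=\{I/n\}$.

**Definition 3.1 (Effective sample size).** Put
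$$
\nu(M)=\max_{P\in\mathcal P}\|P^{1/2}M\|_*,\qquad 
s_\beta=\min_{a_0,a_1\in\mathbb R}\nu(F_\beta-a_1G-a_0I),\qquad s=s_0 .
$$
We call $s^2$ the effective sample size of $G$.

For $G\ne0$, the rank condition is exactly $s>0$. Computing $s$ is a convex program.

### 3.3 The Limits of Network-Based Instruments

Suprema below run over the indicated parameters and all laws of $u$ allowed by Assumption 3.1. For $J>0$ and $\Theta'\subset\Theta$, define the normalized risk
$$
\mathcal R_J(\hat\beta,\Theta')=\sup_{\Theta'}E\min\{J,\ \kappa^2s_\beta^2(\hat\beta-\beta)^2\}.
$$

**Theorem 1 (Minimax risk on every network).** *Suppose Assumption 3.1 holds, under (R) or (S).*

*(i) For every $n$ and $G$,*
$$
\frac{c}{1+s^2}\le\inf_{\hat\beta}\sup_\Theta E(\hat\beta-\beta)^2\le\frac{C}{1+s^2}.
$$

*(ii) Consider any sequence of networks with $s\to\infty$. For every sequence of estimators and every nonempty open $\Theta'\subset\Theta$,*
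$$\lim_{J\to\infty}\liminf_{n}\mathcal R_J(\hat\beta,\Theta')\ge\sigma^2 .$$
*There is a sequence of (possibly randomized) estimators with $\limsup_n\mathcal R_J(\hat\beta,\Theta)\le\sigma^2$ for every $J$.*

Thus uniformly consistent estimation is possible if and only if $s\to\infty$, and the efficiency bound is $\sigma^2/(\kappa^2s_\beta^2)$. The lower bounds use only mean-zero Gaussian errors.

Under (S) the bound is attained by a simple estimator. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $G$, with orthonormal eigenvectors $v_j$. For $t\in[0,n/2]$, let $\pi_j(t)$ be the length of $[j-1,j]\cap[t,t+n/2]$. These weights select a window containing half of the eigenvalues.

The sum $\sum_j\pi_j(t)\lambda_j$ is continuous in $t$. Since $\operatorname{Tr}G=0$, it is nonpositive at $t=0$ and nonnegative at $t=n/2$. Fix a $t$ at which it vanishes, write $\pi_j=\pi_j(t)$, and define the *half-spectrum instrument*
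$$
Z=\sum_j\pi_j\,v_jv_j'X .
$$

**Theorem 2 (The optimal instrument).** *Under (S), for every $|\beta|<1$,*
$$
s_\beta=\frac1{\sqrt n}\sum_j(1-2\pi_j)\frac{\lambda_j^2}{1-\beta\lambda_j}. \tag{3}
$$
*Let $\hat\beta_Z$ be the TSLS estimator of (1) with controls $(\iota,X,GX)$ and excluded instrument $Z$. If Assumption 3.1 holds and $s\to\infty$, then $\limsup_n\mathcal R_J(\hat\beta_Z,\Theta)\le\sigma^2$ for every $J$.*

Powers of $G$ put most weight on its leading eigenvectors, which is where community shocks lie. Given the control $X$, the instrument $Z$ is equivalent to $X-2Z$. This flips signs in the eigenbasis and amplifies no direction.

### 3.4 Sparse and Dense Networks

#### 3.4.1 Theoretical Results

We write $a_n\asymp_pb_n$ when $a_n/b_n$ and its reciprocal are bounded in probability.

**Theorem 3 (Degree and information).** *Let $A$ be a binary adjacency matrix.*

*(i) If $G$ is the row normalization of $A$ and every agent with a peer has at least $d$ peers, then $s^2\le n/d^2$. Under (S) with $G=A/w$ and average degree $\bar d>0$, we have $s^2\le n\bar d^{\,2}/w^4\le n/\bar d^{\,2}$.*

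*(ii) Fix $\Lambda>1$. Let $A$ be undirected, with independent links of probabilities $p_{ij}\le1-1/\Lambda$. Suppose all expected degrees lie in $[d,\Lambda d]$, where $d=d_n$ and $nd\to\infty$. Then*
$$
s^2\asymp_p n\min\{d,d^{-2}\}\quad\text{for the row normalization},\qquad s^2\asymp_p nd^2/w^4\quad\text{for }G=A/w .
$$

*(iii) Let $G$ be the row normalization of an undirected graph with degrees at most $\Delta$. Let $n_k$ count the agents whose component is a complete graph on $k\ge1$ vertices. For a constant $c_\Delta>0$,*
$$
c_\Delta\,(n-\max_kn_k)\le s^2\le4\,(n-\max_kn_k).
$$

Part (ii) covers Erdős–Rényi graphs, block models and latent-space models conditional on positions. In the row-normalized model on any such graph, $\beta$ can be estimated consistently exactly when $d\ll\sqrt n$. This holds even if $d\to0$, as long as $nd\to\infty$, because comparing isolated agents with isolated pairs is informative.

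Part (iii) shows that, with bounded degrees, the only obstacle is being close to a union of equal-sized complete groups.

The barrier in (i) does not require long-range dependence. Under (R), take $u=\frac\sigma2\sqrt d\,S_\beta G\zeta$ with $\zeta\sim N(0,I)$, a moving average over two network steps. Use the path in the proof of Theorem 1 with $q(x)=x^2$. Changing $\beta$ by $t$ is then equivalent to shifting $\zeta$ by $2t\kappa S_{\beta+t}^{-1}S_\beta^{-1}GX/(\sigma\sqrt d)$. This shift has expected squared length $O(t^2n/d^2)$.

#### 3.4.2 Early Failure of Peers-of-Peers Instruments

**Proposition 1.** *Split the agents into two equal unobserved communities, with labels $\chi\in\{\pm1\}^n$. Links form independently, with probability $3d/(2n)$ within communities and $d/(2n)$ between them, where $n^{1/4}\ll d\ll n^{1/2}$. Let $G=A/\lambda_{\max}(A)$, and let $u=\sigma\xi\chi$ with $\xi$ an independent fair sign. For every $\theta\in\Theta$:*

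*(i) TSLS with controls $(\iota,X,GX)$ and instrument $G^2X$ converges in probability to $2$, and its conventional first-stage $F$-statistic diverges;*

*(ii) $\hat\beta_Z-\beta=O_p(d/\sqrt n)=o_p(1)$.*

Here $G^2X$ is a valid instrument. The failure comes from its chance correlation with the community shock, which is of order $\sqrt n$ and dominates a signal of order at most $n/d^2$.

### 3.5 Weak-IV Robust Testing

Canen and Chadha (2026) combine the Anderson–Rubin test with the variance estimator of Kojevnikov, Marmer and Song (2021), which restricts density and dependence. When the law of $X$ is known, neither restriction is needed.

The proof of Theorem 1 constructs matrices $B_b$, indexed by a grid $\mathcal G$ of bounded size. Put
$$
\mathcal T(X,v)=\sum_{b\in\mathcal G}(X'B_b'v)^2,\qquad u(\theta)=Y-\beta GY-\gamma X-\delta GX .
$$
Let $k(v)$ be the $(1-\alpha_0)$-quantile of $\mathcal T(X,v)$ when $v$ is held fixed and $X$ is redrawn. Let $\mathcal C$ be the set of first coordinates of those $\theta'\in\Theta$ with $\mathcal T(X,u(\theta'))\le k(u(\theta'))$.

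**Proposition 2.** *Under Assumption 3.1, for every $n$ and $G$,*
$$
\Pr(\beta\in\mathcal C)\ge1-\alpha_0,\qquad E\sup_{\beta'\in\mathcal C}(\beta'-\beta)^2\le\frac{C}{\alpha_0(1+s^2)},
$$
*where an empty supremum is zero.*

## 4 Application to Discrete Choice

Nonlinearity can restore identification in models of social interactions (Brock and Durlauf, 2001). With a binary treatment, it does not remove the degree barrier.

Let $G$ be the row normalization of a network with all degrees $d_i\ge d\ge1$, and let the $X_i$ be independent fair signs. Agents form beliefs $m=E[Y\mid X]$ from the public assignment and choose
$$
Y_i=1\{V_i+\varepsilon_i>0\},\qquad V=\alpha\iota+\beta Gm+\gamma X+\delta GX .
$$
Take $\varepsilon_i=\sqrt d\,(G\zeta)_i+\sqrt{1-d/d_i}\,\tilde\zeta_i$, where $\zeta$ and $\tilde\zeta$ are standard normal vectors independent of each other and of $X$. Each $\varepsilon_i$ is standard normal, and only agents with a common peer are correlated. Beliefs solve $m_i=\Phi(V_i)$, which is a contraction when $|\beta|\le r\sqrt{2\pi}$.

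**Proposition 3.** *Let $|\beta|,|\beta'|\le r\sqrt{2\pi}$ and $|\delta|\le K$. For any $\alpha,\gamma$ there are $\alpha',\delta'$, not depending on $G$, such that the Kullback–Leibler divergence between the laws of $(X,Y)$ at $(\alpha',\beta',\gamma,\delta')$ and $(\alpha,\beta,\gamma,\delta)$ is at most $C(\beta'-\beta)^2n/d^2$.*

So no estimator is consistent when $d$ is at least of order $\sqrt n$, even though the error law is known. This proves a version of the conjecture of Canen and Chadha (2026), for all estimators. We do not claim a matching upper bound in this model.

## 5 Conclusion

Under unrestricted error dependence, the information about the endogenous peer effect is measured by a nuclear-norm distance between $G^2$ and the span of $I$ and $G$. On graphs with independent links and comparable expected degrees, its order depends only on the degree and the normalization. For symmetric interaction matrices, one explicit instrument extracts all of it.

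The results require a stable system and an independently assigned covariate. Correlated experimental designs, or credible restrictions on the error covariance, can supply additional information.

# Supplemental Appendix

## A Proofs and Additional Results

### A.1 Preliminary Lemmas

Put $[M]^2=\max_{P\in\mathcal P}\operatorname{Tr}(M'PM)$. Thus $[M]$ is the largest Euclidean row norm under (R), and $\|M\|_F/\sqrt n$ under (S). In both cases $[I]=1$ and $[GM]\le[M]$, and the moment bound in Assumption 3.1 reads $[(Euu')^{1/2}]\le\sigma$.

Call $B$ *normalized* if $\operatorname{Tr}(B'M)\le\nu(M)$ for all $M$.

**Lemma 1.**

*(a) $\nu(LR)\le[L]\,\|R\|_F$.*

*(b) For every $M$ and $\eta>0$, we can write $M=LR$ with $L$ invertible, $[L]\le1$ and $\|R\|_F\le\nu(M)+\eta$.*

*(c) $\nu(GM)\le\nu(M)$.*

*(d) If $B$ is normalized, then $\|B'L\|_F\le[L]$.*

*Proof.* Part (a) follows from $\|P^{1/2}LR\|_*\le\|P^{1/2}L\|_F\|R\|_F$.

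For (b), let $f(P,\Sigma)=\operatorname{Tr}(P\Sigma)+\operatorname{Tr}(\Sigma^{-1}MM')$ for $\Sigma\succ0$. Put $P_h=P+hI$ and $T=P_h^{1/2}(MM'+hI)P_h^{1/2}$. The choice $\Sigma=P_h^{-1/2}T^{1/2}P_h^{-1/2}$ gives $f\le2\operatorname{Tr}T^{1/2}$. Letting $h\downarrow0$ yields $\inf_\Sigma f\le2\|P^{1/2}M\|_*$.

The function $f$ is affine in $P$ and convex in $\Sigma$, and $\mathcal P$ is compact and convex. By the minimax theorem, some $\Sigma$ satisfies
$$[\Sigma^{1/2}]^2+\|\Sigma^{-1/2}M\|_F^2\le2\nu(M)+2\eta .$$
Hence $[\Sigma^{1/2}]\,\|\Sigma^{-1/2}M\|_F\le\nu(M)+\eta$, and rescaling gives (b).

Part (c) follows by applying (a) to $(GL)R$. For (d), note that $\|L'B\|_F^2=\operatorname{Tr}(B'LL'B)\le\nu(LL'B)\le[L]\,\|L'B\|_F$. $\square$

For a real polynomial $q(x)=c_2x^2+c_1x+c_0$, write $|q|=\sum_k|c_k|$ and $q^\#(\beta)=c_2+c_1\beta+c_0\beta^2$. We have $q^\#(\beta)=0$ exactly when $q(x)=(1-\beta x)(a_1x+a_0)$ for some $a_0,a_1$. In that case $|a_0|,|a_1|\le|q|$ for $|\beta|\le 1$. It follows that
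$$
F_\beta+\operatorname{span}(I,G)=\{S_\beta^{-1}q(G):q^\#(\beta)=1\}. \tag{4}
$$

**Lemma 2.** *The following hold for all $|\beta|,|b|\le r$.*

*(a) $s\,|q|\le C\nu(q(G))$ for every $q$ of degree at most two.*

*(b) There is a monic quadratic $q_*$, not depending on $\beta$, with $|q_*|\le C$, $\nu(q_*(G))\le Cs$ and $q_*^\#(\beta)\ge c$.*

*(c) $cs\le s_\beta\le Cs$. Moreover, $s_\beta=\nu(S_\beta^{-1}q(G))$ for some $q$ with $q^\#(\beta)=1$ and $|q|\le C$.*

*(d) The $\nu$-distance from $F_\beta-F_b$ to $\operatorname{span}(I,G)$ is at most $Cs|\beta-b|$. In particular, $|s_\beta-s_b|\le Cs|\beta-b|$.*

*Proof.* Let $\rho=(1+r)/2$. Factor a nonzero $q$ as $q=a\,q_1q_2$. Here $q_1$ is monic and carries the roots of modulus below $1/\rho$, and $q_2(x)=\prod(1-x/z)$ runs over the other roots. Both factors are real, and $|q|\le C|a|$.

The power series of $1/q_2$ has absolute coefficient sum at most $(1-\rho)^{-2}$. By Lemma 1(c), the monic quadratic $\tilde q=x^{2-\deg q_1}q_1$ therefore satisfies
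$$
s\le\nu(\tilde q(G))\le(1-\rho)^{-2}\nu(q(G))/|a|\le C\nu(q(G))/|q| .
$$
This proves (a).

The roots $z$ of $\tilde q$ have modulus below $1/\rho$. So $|\tilde q|\le C$ and $\tilde q^\#(\beta)=\prod(1-\beta z)\ge(1-r/\rho)^2$. Applying this construction to a monic quadratic attaining $s$ gives (b).

By (4), the matrix $Q_\beta=S_\beta^{-1}q_*(G)/q_*^\#(\beta)$ equals $F_\beta$ modulo $\operatorname{span}(I,G)$. By (b) and Lemma 1(c), $Q_\beta$ and its derivative in $\beta$ have $\nu$-norm at most $Cs$. This gives (d) and $s_\beta\le Cs$.

If $q$ attains $s_\beta$ in (4), then $|q|\ge1$ and $\nu(q(G))\le2s_\beta$. By (a), $s\le Cs_\beta$, and also $|q|\le C$ when $s>0$. When $s=0$, take $q=q_*/q_*^\#(\beta)$. $\square$

**Lemma 3.** *Let $B$ be normalized, and let $H=\sum_kh_kG^k$ with $\sum_k|h_k|\le h$. Then*
$$
E\|B'HX\|^2\le h^2,\qquad \operatorname{Var}(X'B'HX)\le Ch^2,\qquad E(X'B'Hu)^2=E\|B'Hu\|^2\le h^2\sigma^2 .
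$$

*Proof.* Lemma 1(d) gives $\|B'H\|_F\le h$ and $\|B'H(Euu')^{1/2}\|_F\le h\sigma$. Now use the independence of $X$ and $u$, and the standard bound $\operatorname{Var}(X'MX)\le(\mu_4+1)\|M\|_F^2$. $\square$

### A.2 Proofs of the Efficiency Results

*Proof of Theorem 1.*

**Step 1: a least favorable family.** Fix $\theta$ in the interior of $\Theta$, and take $q$ from Lemma 2(c). The polynomial $\kappa q(x)-x(\gamma+\delta x)$ has $\#$-value zero at $\beta$. It therefore equals $(1-\beta x)(\dot\gamma+\dot\delta x)$ with $|\dot\gamma|,|\dot\delta|\le C$. Along the path $\theta_t=\theta+t(1,\dot\gamma,\dot\delta)$,
$$
S_\beta(\gamma_tI+\delta_tG)-S_{\beta+t}(\gamma I+\delta G)=t\kappa\,q(G). \tag{5}
$$
By Lemma 1(b), write $S_\beta^{-1}q(G)=LR$ with $[L]\le1$ and $\|R\|_F\le s_\beta+\eta$. Let $H=GS_\beta^{-1}$ and $h=1/(1-r)$. Then $[HM]\le h[M]$ and $S_{\beta+t}=S_\beta(I-tH)$.

Take $\tau<1/h$ such that $\theta_t\in\Theta$ for $|t|\le\tau$. Let $\zeta_0,\zeta_1,\dots$ be independent standard normal vectors, independent of $X$, and put
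$$
\omega_k=(k+1)(\tau/h)^k,\qquad \sigma_0=\sigma\frac{1-\tau h}{1+\tau h},\qquad u_t=\sigma_0(I-tH)\sum_{k\ge0}\sqrt{\omega_k}\,H^kL\zeta_k .
$$
Since $\sum_k\omega_kh^{2k}=(1-\tau h)^{-2}$, the error $u_t$ satisfies Assumption 3.1. By (5), the data generated by $(\theta_t,u_t)$ obey
$$
S_\beta Y=(\gamma I+\delta G)X+\sum_{k\ge0}H^kL\big(\kappa t^{k+1}RX+\sigma_0\sqrt{\omega_k}\,\zeta_k\big).
$$
Given $X$, the outcome is thus a fixed affine function of the independent Gaussian vectors in parentheses. The Fisher information for $t$ in $(X,Y)$ is at most the sum of theirs, averaged over $X$:
$$
\frac{\kappa^2\|R\|_F^2}{\sigma_0^2}\sum_k\frac{(k+1)^2t^{2k}}{\omega_k}\le\frac{\kappa^2\|R\|_F^2}{\sigma_0^2(1-\tau h)^2}.
$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. In a smooth family on $[-\tau,\tau]$ with information at most $\mathcal I$, every estimator has maximal mean squared error at least $1/(\mathcal I+\pi^2/\tau^2)$. Letting $\eta\downarrow0$, and taking the supremum also over error laws,
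$$
\sup_{|t|\le\tau}E(\hat\beta-\beta-t)^2\ge\Big(\frac{\pi^2}{\tau^2}+\frac{\kappa^2s_\beta^2(1+\tau h)^2}{\sigma^2(1-\tau h)^4}\Big)^{-1}. \tag{6}
$$

**Step 2: the lower bounds.** For (i), apply (6) with $\theta=(0,0,(\kappa_0+K)/2)$ and $\tau$ a small constant.

For (ii), take $\theta\in\Theta'$ and $\tau=\sqrt J/(2|\kappa|s_\beta)\to0$. Clip $\hat\beta$ to $[\beta-\tau,\beta+\tau]$. Its squared error, multiplied by $\kappa^2s_\beta^2$, is then at most $\min\{J,\kappa^2s_\beta^2(\hat\beta-\beta-t)^2\}$. Lemma 2 gives $\kappa_ts_{\beta+t}/(\kappa s_\beta)\to1$ uniformly in $|t|\le\tau$, where $\kappa_t$ is the value of $\kappa$ at $\theta_t$. So (6) yields
$$\liminf_n\mathcal R_J(\hat\beta,\Theta')\ge(4\pi^2/J+\sigma^{-2})^{-1}.$$
Now let $J\to\infty$.

**Step 3: the upper bound in (i).** For $|b|\le r$, the Hahn–Banach theorem provides a normalized $B_b$ with
$$\operatorname{Tr}B_b=\operatorname{Tr}(B_b'G)=0,\qquad \operatorname{Tr}(B_b'F_b)=s_b.$$
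Take the one of least Frobenius norm. By Lemma 2(d),
$$
|\operatorname{Tr}(B_b'F_\beta)-s_\beta|\le Cs|b-\beta| . \tag{7}
$$
Let $T_b=X'B_b'(Y-\beta GY)$ and $D_b=X'B_b'GY$. By (2) and Lemma 3,
$$
ET_b^2\le C,\qquad ED_b=\kappa\operatorname{Tr}(B_b'F_\beta),\qquad\operatorname{Var}D_b\le C. \tag{8}
$$
By (7) and Lemma 2(c), there is a grid $\mathcal G\subset[-r,r]$, depending only on $r$, with $\max_{\mathcal G}|ED_b|\ge2cs$ for every $\theta\in\Theta$. Let $\hat b$ maximize $|D_b|$ over $\mathcal G$. For $s>0$, Chebyshev's inequality gives
$$
\Pr(|D_{\hat b}|<cs)\le C/s^2 . \tag{9}
$$
Let $\tilde\beta$ be $X'B_{\hat b}'Y/D_{\hat b}$ clipped to $[-r,r]$, and zero if undefined. Outside the event in (9), $|\tilde\beta-\beta|\le\max_{\mathcal G}|T_b|/(cs)$. Hence $E(\tilde\beta-\beta)^2\le\min\{4,C/s^2\}$.

**Step 4: the upper bound in (ii).** All stochastic orders in this step are uniform over $\Theta$ and the error laws.

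By Lemma 2(a) and Hahn–Banach, there is a normalized $B$ with $\operatorname{Tr}B=cs$ and $\operatorname{Tr}(B'G)=0$. By Lemma 2(c), $F_\beta=a_1G+a_0I+Q$ with $|a_0|,|a_1|\le C$ and $\nu(Q)\le Cs$. So (2) and Lemma 3 give $X'B'GY=O_p(s)$, and
$$\tilde\gamma:=X'B'(Y-\tilde\beta GY)/(cs)=\gamma+O_p(1/s).$$
Exchanging the roles of $I$ and $G$ gives an estimator $\tilde\delta=\delta+O_p(1/s)$.

Draw, independently of the data, a uniformly shifted lattice of mesh $s^{-1/2}$. Round $\tilde\beta$ and $\beta$ down to this lattice, and clip to $[-r,r]$, obtaining $\bar b$ and $b^\circ$. Then $\Pr(\bar b\ne b^\circ)\le s^{1/2}E|\tilde\beta-\beta|\to0$, and $b^\circ$ is independent of $(X,u)$.

Define $\hat\beta=X'B_{\bar b}'(Y-\tilde\gamma X-\tilde\delta GX)/D_{\bar b}$. When $\bar b=b^\circ$,
$$
D_{b^\circ}(\hat\beta-\beta)=X'B_{b^\circ}'u+(\gamma-\tilde\gamma)X'B_{b^\circ}'X+(\delta-\tilde\delta)X'B_{b^\circ}'GX .
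$$
The last two terms are $o_p(1)$ by Lemma 3. By (7) and (8), $D_{b^\circ}/(\kappa s_\beta)\to_p1$. Hence $\kappa s_\beta(\hat\beta-\beta)=X'B_{b^\circ}'u+o_p(1)$. The leading term has second moment at most $\sigma^2$, by Lemma 3. $\square$

*Proof of Theorem 2.* Put $b_j=1-2\pi_j\in[-1,1]$ and $B=\sum_jb_jv_jv_j'$. Then $\operatorname{Tr}B=\operatorname{Tr}(BG)=0$ and $\|B\|_2\le1$. So $B/\sqrt n$ is normalized, and $\operatorname{Tr}(BF_\beta)\le\sqrt n\,s_\beta$.

For the reverse inequality, let $z_1\le z_2$ be the extreme eigenvalues with $\pi_j>0$. The function $f(x)=x^2/(1-\beta x)$ has $f''(x)=2(1-\beta x)^{-3}>0$ on $[-1,1]$. Let $l$ be its chord through $z_1$ and $z_2$, or its tangent if they coincide. Then $f-l$ is nonpositive on $[z_1,z_2]$ and nonnegative outside $(z_1,z_2)$. A fractional $\pi_j$ occurs only at $z_1$ or $z_2$, where $f=l$. Therefore
$$
\operatorname{Tr}(BF_\beta)=\sum_jb_j(f-l)(\lambda_j)=\sum_j|(f-l)(\lambda_j)|\ge\sqrt n\,s_\beta ,
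$$
which proves (3).

Next let $g=\|G\|_F$. We have $g^2=\|G^2\|_*\ge\sqrt n\,s\to\infty$. Put $W=(\iota/\sqrt n,\ X/\sqrt n,\ GX/g)$, with projection $P_W$ and $M_W=I-P_W$. Computing means and variances of the entries, and using $\operatorname{Tr}G=\operatorname{Tr}B=\operatorname{Tr}(BG)=0$, gives
$$
W'W=I+O_p(1/g),\qquad W'BX=O_p(1). \tag{10}
$$
Thus $\|P_WBX\|=O_p(1)$. Since $BX=X-2Z$,
$$\hat\beta_Z-\beta=\frac{X'BM_Wu}{X'BM_WGY}.$$

Let $\tilde u$ be $u$ minus its sample mean. It is independent of $X$, and $W'\tilde u=O_p(\sqrt n/g)$. So the numerator is $X'B\tilde u+o_p(\sqrt n)$, where $E(X'B\tilde u)^2\le n\sigma^2$.

Since $\|GY\|=O_p(\sqrt n)$, the denominator is $X'BGY+O_p(\sqrt n)$. By (2), (3) and Lemma 3, this equals $\sqrt n\,\kappa s_\beta+O_p(\sqrt n)$. Hence, uniformly,
$$\kappa s_\beta(\hat\beta_Z-\beta)=X'B\tilde u/\sqrt n+o_p(1). \qquad\square$$

*Proof of Proposition 2.* At the true parameter, $u(\theta)=u$ is independent of $X$. Conditioning on $u$ gives the coverage bound.

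Markov's inequality gives $k(v)\le\sum_{\mathcal G}\|B_b'v\|^2/\alpha_0$. Each $u(\theta')$ is a combination of $Y,GY,X,GX$ with bounded coefficients, so Lemma 3 gives $E\sup_{\theta'}k(u(\theta'))\le C/\alpha_0$. Moreover,
$$
X'B_b'u(\theta')=T_b-(\beta'-\beta)D_b-\gamma'X'B_b'X-\delta'X'B_b'GX .
$$
By (8) and Lemma 3, $\sup_{\beta'\in\mathcal C}|\beta'-\beta|\,|D_{\hat b}|$ therefore has second moment at most $C/\alpha_0$. Combining this with (9) and $|\beta'-\beta|\le2$ completes the proof. $\square$

### A.3 Proofs of the Topological Results

**Lemma 4.** *In the setting of Theorem 3(ii), suppose $d\ge\Lambda$. Let $\Omega$ be a fixed diagonal matrix with entries in $[1/\Lambda,1]$. There are $c_1,C>0$, depending only on $\Lambda$, such that with probability at least $1-C/n$,*
$$
\|A\Omega A-aA-N\|_*\ge c_1nd\quad\text{for all }a\in\mathbb R\text{ and all diagonal }N .
$$

*Proof.* Let $v_{ij}=p_{ij}(1-p_{ij})$, so that $\sum_iv_{ij}\ge d/\Lambda\ge1$ and $v_{ij}\le1/4$. Averaging over random partitions of the agents yields a partition $V_1,V_2,V_3$ with
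$$
\sum_{i\in V_1,\,j\in V_2,\,k\in V_3}v_{ij}v_{jk}\ge\frac1{27}\sum_j\sum_{i\ne k}v_{ij}v_{jk}\ge cnd^2. \tag{11}
$$
Passing to a block cannot increase the nuclear norm. The $(V_1,V_3)$ block is
$$M_a=A_{12}\Omega_2A_{23}+R-aA_{13},$$
where $R$ and $A_{13}$ depend only on links outside $A_{12}$ and $A_{23}$. Condition on those links.

*Mean.* Let $W_1,W_2$ be the centered versions of $A_{12},A_{23}$, and let $M=W_1\Omega_2W_2$. Take independent copies $A^\circ_{12},A^\circ_{23}$. The product $(A_{12}-A_{12}^\circ)\Omega_2(A_{23}-A_{23}^\circ)$ is an alternating sum of four matrices distributed as $M_a$. Jensen's inequality therefore gives $E\|M\|_*\le4E\|M_a\|_*$.

By (11), $E\|M\|_F^2\ge cnd^2$. For the fourth moment, put $U_1=\Omega_2W_1'W_1\Omega_2$ and $U_2=W_2W_2'$. The entries of $W_2$ are independent and centered, so $EU_2^2$ is diagonal. Its $j$th entry is
$$
E\Big(\sum_k(W_2)_{jk}^2\Big)^2+\sum_k\sum_{l\ne j}v_{jk}v_{lk}\le3\Lambda^2d^2 .
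$$
The same calculation gives $\operatorname{Tr}EU_1^2\le3n\Lambda^2d^2$. By independence,
$$E\operatorname{Tr}\big((M'M)^2\big)=E\operatorname{Tr}\big((U_1U_2)^2\big)\le\operatorname{Tr}(EU_1^2\,EU_2^2)\le9\Lambda^4nd^4 .$$
Hölder's inequality gives $E\|M\|_F^2\le(E\|M\|_*)^{2/3}\big(E\operatorname{Tr}((M'M)^2)\big)^{1/3}$. Hence $E\|M_a\|_*\ge4c_1nd$ for every $a$, with $c_1$ depending only on $\Lambda$.

*Concentration.* Changing entry $(i,j)$ of $A_{12}$ changes $\|M_a\|_*$ by at most the Euclidean norm of row $j$ of $A_{23}$. The symmetric statement holds for entries of $A_{23}$. The Efron–Stein inequality gives $\operatorname{Var}\|M_a\|_*\le Cnd^2$. So $\Pr(\|M_a\|_*<2c_1nd)\le C/n$ for each $a$.

*Uniformity in $a$.* With probability at least $1-C/n$, we have $\|A_{12}\Omega_2A_{23}\|_*\le\|A_{12}\|_F\|A_{23}\|_F\le2\Lambda nd$. On this event, $\|M_a\|_*<c_1nd$ forces $\|R-aA_{13}\|_*\le(2\Lambda+c_1)nd$. The matrices $R-aA_{13}$ obeying this bound lie on a conditionally fixed segment of length at most $Cnd$. That segment has a $c_1nd$-net of bounded size. A union bound over the net completes the proof. $\square$

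*Proof of Theorem 3.* Under (R), for any permutation $\varphi$,
$$
\nu(M)^2\ge\sum_iM_{i\varphi(i)}^2 . \tag{12}
$$
Indeed, $\|P^{1/2}M\|_*\ge\sum_iP_{ii}^{1/2}|M_{i\varphi(i)}|$, and we may take $P_{ii}\propto M_{i\varphi(i)}^2$. In both specifications, $\|M\|_*/\sqrt n\le\nu(M)\le\|M\|_F$.

**Part (i).** Lemma 1(a) gives $s\le\nu(G^2)\le[G]\,\|G\|_F$. Under (R), $[G]^2\le1/d$ and $\|G\|_F^2\le n/d$. Under (S), the product equals $\sqrt n\,\bar d/w^2$, and $w\ge\lambda_{\max}(A)\ge\bar d$.

**Part (ii), upper bounds.** Under (S), use (i) and $\bar d=O_p(d)$.

Under (R), $s^2\le\|G^2\|_F^2$, which is at most the number of non-isolated agents and so is $O_p(nd)$. For $d\ge1$, let $n_-$ count the agents with degree below $d/2$. Chernoff's bound gives $En_-\le ne^{-d/8}$. Split $G=G_++G_-$, where $G_-$ contains the rows of these agents. Then
$$
s\le[G_+]\,\|G\|_F+\|G_-G\|_F\le\sqrt{2/d}\,\sqrt{2n/d+n_-}+\sqrt{n_-}=O_p(\sqrt n/d).
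$$

**Part (ii), lower bounds.** Fix $\eta>0$. We choose a large constant $d_0=d_0(\eta,\Lambda)$ below, and first suppose $d\ge d_0$. Under (S), Lemma 4 with $\Omega=I$ gives $\sqrt n\,w^2s\ge c_1nd$.

Under (R), take $Q=q_*(G)=G^2-a_1G-a_0I$ from Lemma 2(b). Its rows have bounded norm. Let $d_j$ be the degrees, $D=\operatorname{diag}(d_j)$, $D^+$ its pseudoinverse, and $\Omega=\operatorname{diag}(d/Ed_j)$. Then $DQ=AD^+A-a_1A-a_0D$. Decomposing into rank-one terms gives, for any $\Gamma\ge2$,
$$
\|AD^+A-A\Omega A/d\|_*\le\sum_j\Big|1-\frac{d_j}{Ed_j}\Big|,\qquad
\|DQ\|_*\le\Gamma\Lambda d\,\|Q\|_*+C\sum_jd_j1\{d_j>\Gamma\Lambda d\}.
$$
Since $\operatorname{Var}d_j\le Ed_j$, the first sum has expectation at most $n/\sqrt d$. The second has expectation at most $4n/\Gamma$, because $d_j\le4(d_j-Ed_j)^2/(\Gamma\Lambda d)$ whenever $d_j>\Gamma\Lambda d$.

Choose $d_0$ and $\Gamma$ so that both error terms are below $c_1n/4$ with probability at least $1-\eta$. On this event and that of Lemma 4, $\Gamma\Lambda d\,\|Q\|_*\ge c_1n/2$. Hence $Cs\ge\nu(Q)\ge c_1\sqrt n/(2\Gamma\Lambda d)$.

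Now suppose $d<d_0$. Let $n_1$ count the isolated agents and $n_2$ the members of isolated pairs. Since $1-p_{ij}\ge e^{-\Lambda p_{ij}}$,
$$En_1\ge ne^{-\Lambda^2d_0},\qquad En_2\ge nde^{-2\Lambda^2d_0}.$$
One link changes either count by at most four, so Efron–Stein bounds both variances by $O(nd)$. Thus $\min(n_1,n_2)$ is at least a constant multiple of $nd$, with probability tending to one.

Consider $A^2-a_1A-a_0I$ under (S), and $G^2-a_1G-a_0I$ under (R). In both, the diagonal equals $-a_0$ at isolated agents and $1-a_0$ at members of isolated pairs. Under (S), the nuclear norm is at least the absolute diagonal sum, so $\sqrt n\,w^2s\ge\min(n_1,n_2)$. Under (R), (12) gives $s^2\ge\min(n_1,n_2)/2$.

**Part (iii).** On complete components of size $k\ge2$, the matrix $Q=G^2-a_1G-a_0I$ vanishes when $a_1=(k-2)/(k-1)$ and $a_0=1/(k-1)$. For $k=1$, take $a_1=a_0=0$. All other rows have norm at most two, which gives the upper bound.

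For arbitrary $a_0,a_1$, each row and column of $Q$ has at most $\Delta^2+1$ nonzero entries. By König's edge-coloring theorem, the support of $Q$ splits into $\Delta^2+1$ partial permutations. So (12) gives $\nu(Q)^2\ge\|Q\|_F^2/(\Delta^2+1)$.

In a non-complete component, at least a fraction $1/(\Delta+1)$ of the agents have someone at distance exactly two. Each such agent has an entry of $Q$ of at least $\Delta^{-2}$. In complete components, $(G^2)_{ii}$ equals $0$ or $1/(k-1)$, and these values are at least $\Delta^{-2}$ apart. So $|Q_{ii}|\ge\Delta^{-2}/2$ for all sizes $k$ but at most one. Summing these contributions to $\|Q\|_F^2$ proves the lower bound. $\square$

### A.4 Proofs of Propositions 1 and 3

*Proof of Proposition 1.* We use Theorem 5.2 of Lei and Rinaldo (2015): if links are independent, $n\max p_{ij}\le d'$ and $d'\ge\log n$, then $\|A-EA\|_2=O_p(\sqrt{d'})$. It gives $\lambda_{\max}(A)/d\to_p1$ and
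$$
\|G-\iota\iota'/n-\chi\chi'/(2n)\|_2=O_p(d^{-1/2}).
$$
Part (ii) now follows from Theorems 2 and 3(ii).

For (i), the display implies $\|G\chi-\chi/2\|=o_p(\sqrt n)$ and $\operatorname{Tr}G^4=O_p(n/d^2)$. Also $g^2=\|G\|_F^2\asymp_pn/d$.

Write $z=M_WG^2X=G^2X-W\hat a$. The first relation in (10) gives $\|\hat a\|=O_p(\|G^2X\|)=O_p(\sqrt n/d)$. The first normal equation then gives
$$\hat a_1=\iota'G^2X/\sqrt n+O_p(\|\hat a\|/g)=O_p(1).$$
So, for any vector $y$ determined by the network and the labels,
$$
y'z=y'G^2X+O_p(|\iota'y|/\sqrt n)+o_p(\|y\|).
$$
Take $y=f(G)\chi$ with $f$ Lipschitz on $[-1,1]$. Then $\|y-f(1/2)\chi\|=o_p(\sqrt n)$, and $\iota'\chi=0$. It follows that
$$
z'f(G)\chi=\tfrac14f(1/2)\,\chi'X+o_p(\sqrt n).
$$
Moreover, $|z'F_\beta X|\le\|G^2X\|\,\|F_\beta X\|=O_p(n/d^2)=o_p(\sqrt n)$, because $d\gg n^{1/4}$. Using (2), with $f=1$ and with $f(x)=x/(1-\beta x)$,
$$
z'u=\frac{\sigma\xi\,\chi'X}{4}+o_p(\sqrt n),\qquad z'GY=\frac{\sigma\xi\,\chi'X}{4(2-\beta)}+o_p(\sqrt n).
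$$
Since $\chi'X/\sqrt n\to_dN(0,1)$, the estimator $\beta+z'u/z'GY$ converges to $2$. Its first-stage statistic is at least $(n-4)(z'GY)^2/(\|z\|^2\|GY\|^2)$, which is at least of order $d^2$ in probability. $\square$

*Proof of Proposition 3.* Let $y$ solve $y=\alpha+\beta\{\Phi(y+\gamma)+\Phi(y-\gamma)\}/2$. Because $X_i=\pm1$, we can write $\Phi(y+\gamma X_i)=\bar m+bX_i$ with $|b|\le1/2$ and $y=\alpha+\beta\bar m$. Put $e=m-\bar m\iota-bX$. Since $G\iota=\iota$,
$$
V=y\iota+\gamma X+(\beta b+\delta)GX+\beta Ge .
$$
For a random vector $v$, write $|v|_\infty=\max_i(Ev_i^2)^{1/2}$. Then $|Gv|_\infty\le|v|_\infty$ and $|GX|_\infty\le d^{-1/2}$.

We have $e_i=\Phi(V_i)-\Phi(y+\gamma X_i)$, and $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz. So $|e|_\infty\le Cd^{-1/2}+r|e|_\infty$, which gives $|e|_\infty\le Cd^{-1/2}$.

Set $\alpha'=\alpha+(\beta-\beta')\bar m$ and $\delta'=\delta+(\beta-\beta')b$. Let $\tilde m$ and $\tilde V$ be the resulting beliefs and index. Substitution gives
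$$\tilde V-V=G\psi,\qquad \psi=\beta'(\tilde m-m)+(\beta'-\beta)e .$$
The Lipschitz bound yields $|\psi|_\infty\le r|\psi|_\infty+|\beta'-\beta|\,|e|_\infty$. Hence $E\|\psi\|^2\le C(\beta'-\beta)^2n/d$.

The vector $\psi$ is a function of $X$. Moving to the primed parameters therefore has the same effect on $Y$ as replacing $\zeta$ by $\zeta+\psi/\sqrt d$. By the data-processing inequality, the divergence is at most
$$E\|\psi\|^2/(2d)\le C(\beta'-\beta)^2n/d^2. \qquad\square$$
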